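# Collusion Coarsens the State: Resilient Aggregation of Noisy Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator collects reports from $n$ strategic senders and recommends an action to a receiver. The senders hold conditionally i.i.d., full-support signals about one of $m$ states, and up to $\alpha n$ of them may pool their signals and lie together. Signals and actions are finite, and there are no payments. We characterize what can be implemented in an exact strongly resilient equilibrium when $n$ is large and the senders have opposing interests in every state.

For all but at most $m-1$ values of $\alpha$, the answer is a partition of the states. Outcomes must agree inside each block, up to an exponentially small error. Every full-support outcome that is constant on blocks, and that the receiver is willing to follow, can be implemented exactly. The partition comes from an obstacle problem that involves only $\alpha$ and the signal distributions. For binary signals we give an explicit formula for its thresholds, up to absolute constant factors. The thresholds are not determined pair by pair: states that the receiver has no wish to distinguish can reduce the tolerable coalition size by an arbitrarily large factor.

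## 1 Introduction

A review platform relies on experts who have interests of their own, who can coordinate, and who can be mistaken. Arieli, Geffner and Tennenholtz [4] introduced information aggregation games to study the first two difficulties. In their main model every sender knows the state and the receiver has two actions. A minority of liars can then be outvoted. Their main theorem concerns larger coalitions, and describes the outcomes that remain implementable by pairwise constraints between states.

We ask the same question when the senders observe the state with noise. Outvoting no longer settles even the case of small coalitions. Under majority rule every sender is pivotal with positive probability, and a sender who always wants the product sold will always praise it. The mediator must remove these incentives for every coalition and for every profile of signals that the coalition might hold.

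Our main result associates a threshold $\kappa(\omega,\omega')>0$ with each pair of distinct states. These thresholds form an ultrametric, so each coalition fraction $\alpha$ determines a partition of the states. For large $n$, the mediator can act almost as if it observed the block containing the state, whatever the senders want. If the senders have opposing interests and $\alpha$ is not itself a threshold, no strongly resilient mediator can do noticeably more. The same limit applies to ordinary resilience if the mediator does not know which sender has which interest. Thus a distinction between two states is either almost fully available or almost entirely lost.

The threshold of a pair depends on the other states. Suppose that a product is good or bad and that each review is correct with probability $0.8$. The critical coalition size is then $20\%$ of the senders. Now suppose that the common accuracy is unknown and takes one of ten values very close to $0.8$. The receiver's statistical problem has barely changed, but the critical size falls to about $2\%$. Resilience must hold at each of the ten accuracies, and the costs of these requirements add up. Accounting for this interaction is the main difficulty in obtaining a characterization.

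### 1.1 Related Work

The closest work is [4]. Partially informed senders are also proposed as a research direction in [5]. Section 6 of [4] treats private signals under a separability assumption, with constraints imposed at each signal profile. Here a coalition sees only its own signals and compares expected utilities, as in [1, 2], so those constraints do not apply. We do not assume separability, and we allow any finite action set.

Austen-Smith and Banks [6] showed that informative voting can fail to be an equilibrium. Gerardi, McLean and Postlewaite [9] extract the information of many noisy experts with vanishing distortion, using mechanisms that resist small groups. Jurca and Faltings [12] obtain collusion resistance with payments. Deng, Tao and Wang [8] and Han, Schoenebeck, Tao and Xia [10] find sharp thresholds for approximate coalitional equilibria in voting problems with two states. Our characterization concerns exact equilibria and any finite number of states, including coalition sizes at which full aggregation has already failed.

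Several tools are borrowed. Our notion of immunity is a version of correlation immunity [16] for several biased distributions at once. Envelopes with prescribed poles are studied by Ross and Witt Nyström [15], among others. In one complex variable they describe Hele-Shaw growth and limits of divisible sandpiles [14]. We interpolate using Hörmander's estimates [11] with logarithmic poles in the weight, following Bombieri [7]. The polynomial in Lemma 5 follows Kahn, Linial and Samorodnitsky [13], and the use of polynomials as approximate projections is familiar from [3].

## 2 Model

There are finite sets $\Omega$ of states, $X$ of signals and $A$ of actions, with $|\Omega|=m\ge2$ and $|X|=d$. The state is drawn from a full-support prior $p$. Given $\omega$, the senders $1,\dots,n$ receive independent signals with law $P_\omega\in\Delta X$. The laws $P_\omega$ are distinct and have full support. Sender $i$ has utility $u_i(\omega,a)$, and the receiver has utility $u_r(\omega,a)$. The sets, the prior, the signal laws and $u_r$ stay fixed as $n$ grows.

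### 2.1 Game mechanisms

Each sender reports a signal, the mediator recommends an action, and the receiver acts after seeing only the recommendation. A *mechanism* is a map $f:X^n\to\Delta A$. It is *anonymous* if it is invariant under permutations of the senders. Its *outcome* is
$$o(\omega)=\mathbb E_{x\sim P_\omega^n}f(x).$$
As in [4], restricting to reports of signals loses nothing, because the mediator can simulate the strategies used in any other protocol.

The receiver is willing to follow the recommendations exactly when $o$ is *obedient*:
$$\sum_\omega p(\omega)\,o(\omega)_a\,\big(u_r(\omega,a)-u_r(\omega,b)\big)\ge0\qquad\text{for all }a,b\in A.$$

### 2.2 Resilient equilibria

A deviation of a coalition $K$ of senders is a possibly randomized map from its signals to its reports. The other senders report truthfully, and the receiver follows the recommendation.

**Definition 1** ([1, 4]). A mechanism is *$k$-resilient* if no deviation by at most $k$ senders strictly raises the expected utility of all of them. It is *strongly $k$-resilient* if no such deviation strictly raises the expected utility of any of them.

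For $y\in X^K$, let
$$F^K_\omega(y)=\mathbb E_{x\sim P_\omega^n}f(y,x_{-K}).$$

**Definition 2.** A mechanism is *$k$-immune* if $F^K_\omega(y)=o(\omega)$ for all $\omega$, all $|K|\le k$ and all $y\in X^K$.

A coalition facing an immune mechanism cannot change the joint law of the state and the action. Such a mechanism is therefore strongly $k$-resilient for all sender utilities, even if coalition members can pay each other.

A converse requires some conflict of interest. If all players share one utility function, the rule that is optimal for the receiver resists every coalition.

**Definition 3.** A finite list of utility functions is *divided* if, for every state and every ordered pair of distinct lotteries over $A$, some member of the list strictly prefers the first lottery to the second in that state.

With two actions, this says that each action has a strict supporter in every state. For example, one sender who always wants a purchase and one who never does form a divided list.

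## 3 Main Results

We first define the thresholds. Extend the simplex $\Delta X$ to the complex affine space
$$H=\Big\{w\in\mathbb C^X:\sum_{s}w_s=1\Big\},\qquad\text{and let}\qquad\varphi(w)=\log\|w\|_1 .$$
We write $|\cdot|$ for the Euclidean norm. On $H$, the function $\varphi$ is nonnegative and $\sqrt d$-Lipschitz, and it vanishes on $\Delta X$. Recall that a function is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on each complex line, with the value $-\infty$ allowed. An example is $\log|G|$ for a polynomial $G$.

An *$\alpha$-barrier* is a psh function $v\not\equiv-\infty$ on $H$ such that
$$v\le\varphi\ \text{ on }H,\qquad v(w)\le\alpha\log|w-P_\omega|+O(1)\ \text{ near every }P_\omega .$$
Let $V_\alpha$ be the supremum of all $\alpha$-barriers, with $V_\alpha\equiv-\infty$ if there are none. Put $Z_\alpha=\{V_\alpha<0\}$ and
$$\kappa(\omega,\omega')=\inf\{\alpha>0:\ P_\omega\text{ and }P_{\omega'}\text{ lie in one connected component of }Z_\alpha\}.$$
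Lemma 1 shows that $\kappa$ is an ultrametric. It therefore has at most $m-1$ positive values, which we call *critical*. The relation $\kappa\le\alpha$ partitions $\Omega$, and we denote this partition by $\Pi_\alpha$.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and a divided list of utilities, and let $k=\lfloor\alpha n\rfloor$. There is $\gamma>0$ such that the following hold for all large $n$.*

*(a) Let $o$ be constant on each block of $\Pi_\alpha$, with $o(\omega)_a\ge e^{-\gamma n}$ for all $\omega$ and $a$. Then $o$ is the outcome of an anonymous $k$-immune mechanism.*

*(b) Suppose that a mechanism satisfies one of these conditions:*

- *(i) it is strongly $k$-resilient in a game where every utility in the list belongs to some sender;*
- *(ii) it is $k$-resilient for every assignment of utilities from the list to the senders.*

*Then its outcome satisfies $\|o(\omega)-o(\omega')\|_1\le e^{-\gamma n}$ whenever $\kappa(\omega,\omega')<\alpha$.*

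Part (a) can also be applied to a subset of the actions. For noncritical $\alpha$, the two parts refer to the same pairs of states. Fix either requirement (i) or requirement (ii), and call an outcome *implementable* if it is obedient and is the outcome of a mechanism that meets this requirement.

**Corollary 1.** *In the setting of Theorem 1, let $\alpha$ be noncritical.*

*(a) A fixed outcome whose lotteries have the same support in every state is implementable for all large $n$ if and only if it is obedient and constant on the blocks of $\Pi_\alpha$.*

*(b) The receiver's best implementable utility is*
$$\sum_{C\in\Pi_\alpha}\ \max_{a\in A}\sum_{\omega\in C}p(\omega)u_r(\omega,a)+O(e^{-\gamma n}).$$

*(c) For fixed rational data, mechanisms achieving (a), and achieving (b) up to the stated error, can be computed in time polynomial in $n$.*

Our second theorem evaluates the thresholds for $X=\{0,1\}$. Label the states so that $P_j(1)=\sin^2\theta_j$ with $0<\theta_1<\dots<\theta_m<\pi/2$. For an angle $\theta$, let $r_{(\ell)}(\theta)$ be the $\ell$-th smallest of the distances $|\theta-\theta_j|$, and put
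$$b(\theta)=\min_{1\le\ell\le m}\frac{r_{(\ell)}(\theta)^2}{\ell}.$$

**Theorem 2.** *Suppose that signals are binary.*

*(a) For all states $i<j$,*
$$\frac1{45}\max_{\theta_i\le\theta\le\theta_j}b(\theta)\ \le\ \kappa(i,j)\ \le\ 7\max_{\theta_i\le\theta\le\theta_j}b(\theta).$$

*(b) Suppose that there are $N$ good states, with $P_\omega(1)=s_1,\dots,s_N$, and $N$ bad states, with $P_\omega(1)=1-s_1,\dots,1-s_N$. As the distinct numbers $s_i$ all tend to $s\in(1/2,\,0.85]$, the threshold between any good state and any bad state tends to*
$$\frac{1-2\sqrt{s(1-s)}}{N}.$$

Taking $s=0.8$ gives the example in the introduction. In particular, no function of $P_\omega$ and $P_{\omega'}$ alone approximates $\kappa(\omega,\omega')$ within a constant factor.

## 4 Proof of Theorem 1

The idea is easiest to see with binary signals. If each report equals $1$ with probability $z$, the probability of a given recommendation is a polynomial $B(z)$ of degree at most $n$. Immunity forces $B'$ to have a zero of order $k$ at every state. Together, these zeros make $B'$ exponentially small on $Z_\alpha$, so $B$ is almost constant on each component.

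For the converse, we first construct a polynomial with prescribed values on the components. The function of the reports that it represents can be far too large to be a probability. We then round this function into $[0,1]$, preserving exact immunity at a small cost in coalition size.

### 4.1 Barriers and polynomials

**Lemma 1.** *Either $V_\alpha\equiv-\infty$ or $V_\alpha$ is an $\alpha$-barrier. The sets $Z_\alpha$ are open, contain every $P_\omega$, and increase with $\alpha$. The function $\kappa$ is an ultrametric.*

*Proof.* For a barrier $v$, the maximum of $v$ on $\{|w-P_\omega|=t\}$ is convex in $\log t$. The pole condition makes all its slopes at least $\alpha$. Hence $v(w)\le\alpha\log|w-P_\omega|+C$ for $|w-P_\omega|\le1$, with $C$ independent of $v$. If barriers exist, the upper semicontinuous regularization of their supremum is thus a barrier, so it equals $V_\alpha$. The claims about $Z_\alpha$ follow, and they give the ultrametric inequality.

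Since $\varphi(w)=\log(1+|w|)+O(1)$, the same slopes are at most $1$. So there is no barrier for $\alpha>1$, and $\kappa$ is finite.

It remains to show that $\kappa$ is positive on distinct states. Near $P_\omega$, the function $\varphi$ is smooth. Its Levi form at $P_\omega$ in a zero-sum direction $z$ is $\frac14\sum_s|z_s|^2/P_\omega(s)$, so it is strictly psh there. Take smooth cutoffs $0\le\eta_\omega\le1$, equal to $1$ near $P_\omega$ and supported in small disjoint balls. For small $\alpha$, the function $\varphi+\alpha\sum_\omega\eta_\omega\log|w-P_\omega|$ is a barrier. It is nonnegative outside the balls, so $Z_\alpha$ lies in their union. ∎

Call a function $f:X^n\to\mathbb C$ *$r$-flat at $P$ with value $c$* if $\mathbb E_{x\sim P^n}f(y,x_{-K})=c$ for all $|K|\le r$ and $y\in X^K$. A mechanism is $k$-immune exactly when each of its coordinates is $k$-flat at every $P_\omega$. Define
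$$f[w^1,\dots,w^n]=\sum_{x\in X^n}f(x)\prod_iw^i_{x_i},\qquad B_f(w)=f[w,\dots,w].$$
The *type* of $x$ is its empirical distribution. We use the standard bound
$$\Pr_{x\sim Q^n}[x\text{ has type }q]\ge(n+1)^{-d}e^{-n\,\mathrm{KL}(q\|Q)},\tag{1}$$
valid for every type $q$.

**Lemma 2.** *(a) Let $r\le n$ be a nonnegative integer. If $f$ is $r$-flat at $P$ with value $c$, then $B_f-c$, as a function on $H$, vanishes at $P$ to order at least $r+1$. The converse holds for symmetric $f$.*

*(b) A polynomial $h$ on $H$ with $|h|\le Me^{n\varphi}$ equals $B_f$ for a symmetric $f$ with $\|f\|_\infty\le(n+1)^dM$.*

*Proof.* (a) Expand $f[P+z,\dots,P+z]$ for a zero-sum vector $z$. If $f$ is $r$-flat, each term with $1\le j\le r$ copies of $z$ equals $c(\sum_sz_s)^j=0$.

Conversely, let $f$ be symmetric and let $B_f-c$ vanish to order at least $r+1$. By polarization, $f[z^1,\dots,z^j,P,\dots,P]=0$ for zero-sum vectors $z^1,\dots,z^j$ and $1\le j\le r$. Writing each point mass $\delta_{y_i}$ as $P+(\delta_{y_i}-P)$ and expanding gives flatness.

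(b) The growth bound gives $\deg h\le n$. Homogenize $h$ to degree $n$ using $\sum_sw_s$. The result is $B_f$ for a symmetric $f$. By scaling and continuity, $|B_f(w)|\le M\|w\|_1^n$ on $\mathbb C^X$. If $x$ has type $q$, Cauchy's estimate on the torus $|w_s|=q_s$ gives $|f(x)|\Pr_{q^n}[\text{type }q]\le M$. Now apply (1). ∎

### 4.2 Theorem 1, necessity

**Lemma 3.** *For large $k$, a mechanism that satisfies (i) or (ii) is $(k-1)$-immune.*

*Proof.* Fix $|K|=k-1$, write $F_\omega=F_\omega^K$, and let $\mu(\cdot\mid x)$ be the posterior given signals $x\in X^K$. For every utility $u$ in the list and all $x,y\in X^K$,
$$\sum_\omega\mu(\omega\mid x)\ u(\omega,\cdot)\cdot\big(F_\omega(y)-F_\omega(x)\big)\le0.\tag{2}$$
To see this, let $K$ report $y$ when it observes $x$, and report truthfully otherwise. In case (i), add to $K$, if necessary, a truthful sender with utility $u$. In case (ii), assign $u$ to all members of $K$. A failure of (2) would then contradict resilience.

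Since the list is divided, compactness gives $c>0$ such that $\max_u u(\omega,\cdot)\cdot z\ge c\|z\|_1$ for all $\omega$ and all zero-sum $z\in\mathbb R^A$. Let $C$ bound the absolute values of the listed utilities, and fix $\varepsilon>0$ with $(1-\varepsilon)c/2>\varepsilon C$.

Let $W=\max_{\omega,y,y'}\|F_\omega(y)-F_\omega(y')\|_1$, attained at a state $\omega_0$. The signal laws are distinct, so for large $k$ some $x$ has $\mu(\omega_0\mid x)\ge1-\varepsilon$. By the triangle inequality, some $y$ has $\|F_{\omega_0}(y)-F_{\omega_0}(x)\|_1\ge W/2$. For a suitable $u$, inequality (2) gives
$$(1-\varepsilon)cW/2-\varepsilon CW\le0.$$
Thus $W=0$. Averaging shows that $F_\omega\equiv o(\omega)$, and that the same holds for smaller coalitions. ∎

*Proof of Theorem 1(b).* Choose $\beta$ with $\kappa(\omega,\omega')<\beta<\alpha$. Fix an action $a$, put $B=B_{f_a}$, and let $z$ be a complex zero-sum vector with $\|z\|_1=1$. Multilinearity gives $|\partial_zB|\le ne^{n\varphi}$ on $H$. By Lemmas 2 and 3, for large $n$ the polynomial $\partial_zB$ vanishes to order at least $k-1\ge\beta n$ at every state. Hence $\frac1n\log(|\partial_zB|/n)$ is a $\beta$-barrier or is identically $-\infty$. In both cases,
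$$|\partial_zB|\le ne^{nV_\beta}.$$
Join $P_\omega$ to $P_{\omega'}$ by a fixed polygonal path in $Z_\beta$. By upper semicontinuity, $V_\beta\le-\gamma'<0$ on this path. Integrating along it gives $|o(\omega)_a-o(\omega')_a|=O(ne^{-\gamma'n})$. There are finitely many pairs and actions, so the claim follows. ∎

### 4.3 Interpolation

We use two results from [11, Section 4.4]. Integrals are with respect to Lebesgue measure on $\mathbb C^D$.

**(H1)** If $\psi$ is psh on $\mathbb C^D$ and $G$ is a $\bar\partial$-closed $(0,1)$-form with $\int|G|^2e^{-\psi}<\infty$, then there is a function $E$ with $\bar\partial E=G$ and
$$\int|E|^2e^{-\psi}(1+|w|^2)^{-2}\le\int|G|^2e^{-\psi}.$$

**(H2)** If $\psi$ is psh on the unit ball, $\psi<1$ and $\psi(0)=0$, then $\int_{|w|<1/2}e^{-\psi}\le C_D$, where $C_D$ depends only on $D$.

**Lemma 4.** *Fix $0<\beta'<\beta$ with $V_\beta\not\equiv-\infty$, distinct points $Q_1,\dots,Q_M\in\Delta X$, and $\delta>0$. The following holds for all large $n$. Let $g:Z_\beta\cup\{Q_1,\dots,Q_M\}\to[0,1]$ have a locally constant restriction to $Z_\beta$. Then there is a symmetric $f:X^n\to\mathbb R$ such that*

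- *$f$ is $\beta'n$-flat at each $P_\omega$ with value $g(P_\omega)$;*
- *$B_f(Q_j)=g(Q_j)$ for all $j$;*
- *$\|f\|_\infty\le e^{3\delta n}$.*

*Proof.* Identify $H$ isometrically with $\mathbb C^D$, where $D=d-1$, and write $V=V_\beta$ and $Z=Z_\beta$. Constants in this proof do not depend on $n$, $g$, or the smoothing parameter $\varepsilon$.

Call the $P_\omega$, and those $Q_j$ that lie in $Z$, *inner points*. Call the remaining $Q_j$ *outer points*. Since $V\le\varphi$, we have $V=0$ at outer points. After decreasing $\delta$, there is $\rho_0>0$ such that $V<-2\delta$ within distance $2\rho_0$ of every inner point.

For $0<\varepsilon\le1/n$, let $V^\varepsilon$ be a radial mollification of $V$ at scale $\varepsilon$. It is smooth and psh, it satisfies $V\le V^\varepsilon\le\varphi+\sqrt d/n$, and it tends pointwise to $V$ as $\varepsilon\to0$.

*Step 1: a smooth interpolant.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2\delta]$ and $0$ on $[-\delta,\infty)$. The closed set $\{V^\varepsilon\le-\delta\}$ lies in $Z$, so $g\chi(V^\varepsilon)$ extends by zero to a smooth function on $H$.

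Let $\rho=1/(3n\sqrt d)$. For each outer point $Q_j$, choose a smooth bump $0\le\eta_j\le1$ with gradient $O(n)$, equal to $1$ within distance $\rho/4$ of $Q_j$ and supported within distance $\rho/2$. With sums taken over outer points, set
$$\Phi=\Big(1-\sum_j\eta_j\Big)\,g\,\chi(V^\varepsilon)+\sum_j\eta_j\,g(Q_j).$$
For large $n$ we have $0\le\Phi\le1$. Moreover, $\Phi$ equals the prescribed value on the $\rho_0$-ball around each inner point and on the $\rho/4$-ball around each outer point.

*Step 2: a weighted estimate.* Put $n'=n-(DM+D+3)$ and
$$\psi=2n'V^\varepsilon+2D\sum_{j=1}^M\log|w-Q_j|+(D+1)\log(1+|w|^2).$$
This function is psh. We claim that
$$\int|\bar\partial\Phi|^2e^{-\psi}\le n^{O(1)}e^{4\delta n}.\tag{3}$$
On the support of $\bar\partial\Phi$, the factor $\prod_j|w-Q_j|^{-2D}$ is at most $n^{O(1)}$. Two kinds of terms remain.

The derivative of $\chi(V^\varepsilon)$ is supported where $V^\varepsilon\ge-2\delta$. Its contribution is therefore at most
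$$n^{O(1)}e^{4\delta n}\int e^{V^\varepsilon}|\nabla V^\varepsilon|^2(1+|w|^2)^{-D-1}.$$
Subharmonicity gives $e^{V^\varepsilon}|\nabla V^\varepsilon|^2\le\Delta e^{V^\varepsilon}$, and we have $e^{V^\varepsilon}\le C(1+|w|)$. Integrating by parts against a translated bump shows that the integral of $e^{V^\varepsilon}|\nabla V^\varepsilon|^2$ over the unit ball around $w_0$ is at most $C(1+|w_0|)$. Since $(1+|w|)^{-2D-1}$ is integrable on $\mathbb C^D$, the last displayed integral is $O(1)$.

The derivative of $\eta_j$ is $O(n)$ and is supported within distance $\rho/2$ of an outer point. The function $2n'V$ vanishes at that point and is at most $2/3$ within distance $\rho$ of it. By (H2), rescaled, and by $V^\varepsilon\ge V$, the integral of $e^{-2n'V^\varepsilon}$ over the $\rho/2$-ball is $O(1)$. This proves (3).

*Step 3: a polynomial interpolant.* Apply (H1) to $\bar\partial\Phi$, and let $h_\varepsilon=\Phi-E$. This is an entire function. By the choice of $n'$,
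$$\psi+2\log(1+|w|^2)\le2n\varphi+O(1).$$
Also $\int|\Phi|^2e^{-2n\varphi}=O(1)$. Hence $\int|h_\varepsilon|^2e^{-2n\varphi}\le n^{O(1)}e^{4\delta n}$. The mean value inequality on balls of radius $1/n$ now gives
$$|h_\varepsilon|\le n^{O(1)}e^{2\delta n}e^{n\varphi}.\tag{4}$$
Thus $h_\varepsilon$ is a polynomial of degree at most $n$. Since $|w-Q_j|^{-2D}$ is not locally integrable, $E(Q_j)=0$, and so $h_\varepsilon(Q_j)=g(Q_j)$.

Keep $n$ fixed and let $\varepsilon\to0$. By (4), a subsequence converges to a polynomial $h$ with the same bound and the same values at the $Q_j$. On the $\rho_0$-ball around $P_\omega$ we have $E=g(P_\omega)-h_\varepsilon$. The estimate in (H1), together with (3) and Fatou's lemma, shows that $|h-g(P_\omega)|^2e^{-2n'V}$ is integrable on this ball. By the pole condition,
$$|h-g(P_\omega)|^2\,|w-P_\omega|^{-2\beta n'}$$
is integrable near $P_\omega$. So $h-g(P_\omega)$ vanishes there to order greater than $\beta n'-D$, which exceeds $\beta'n+1$ for large $n$. Apply Lemma 2 and take the real part of the resulting function. ∎

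### 4.4 Rounding

The next lemma replaces any symmetric function by one that is everywhere close to an average of finitely many of its expectations. The points at which these expectations are taken do not depend on the function or on $n$.

**Lemma 5.** *For every $\lambda>0$ there are $\gamma_0>0$ and $Q_1,\dots,Q_M\in\Delta X$ with the following property. For all large $n$ there are weights $\pi_j(x)\ge0$ with $\sum_j\pi_j(x)=1$, and a linear map $f\mapsto\tilde f$ on real symmetric functions, such that:*

*(a) if $f$ is $r$-flat at $P$ with value $c$, then $\tilde f$ is $(r-\lambda n)$-flat at $P$ with value $c$;*

*(b) $\big|\tilde f(x)-\sum_j\pi_j(x)B_f(Q_j)\big|\le e^{-\gamma_0n}\|f\|_\infty$ for all $x$.*

*Proof.* Throughout, $\tau>0$ is sufficiently small in terms of $d$ and $\lambda$, and $n$ is sufficiently large in terms of $\tau$.

*Step 1: the points.* Choose finitely many distinct $Q_j\in\Delta X$, with all coordinates at least $\tau^5$, such that every $q\in\Delta X$ has $|\sqrt q-\sqrt{Q_j}|\le\tau^2$ for some $j$. Square roots are taken coordinatewise. Such a choice exists by compactness, because $Q=(1-d\tau^5)q+\tau^5\mathbf 1$ satisfies
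$$|\sqrt q-\sqrt Q|^2\le\|q-Q\|_1\le2d\tau^5<\tau^4.$$
Let $\Lambda=3+5\log(1/\tau)$. Applying the elementary inequality $t\log t-t+1\le(3+\log^+t)(\sqrt t-1)^2$ to the likelihood ratios gives
$$\mathrm{KL}(q\|Q_j)\le\Lambda\,|\sqrt q-\sqrt{Q_j}|^2\qquad\text{for all }q,j.\tag{5}$$

*Step 2: approximate averaging.* Let $E_{ij}$ be the operator that averages coordinate $i$ under $Q_j$, and let $L_j=\sum_{i=1}^n(I-E_{ij})$. On $L^2(Q_j^n)$, this is a sum of commuting orthogonal projections. Its eigenvalues lie in $\{0,\dots,n\}$, and its kernel consists of the constants.

Put $J=\lceil\tau^4n\rceil$ and $\ell=\lceil\tau n\rceil$. With $T_\ell$ the Chebyshev polynomial, define
$$R(t)=\frac{T_\ell(1+(J-t)/n)}{T_\ell(1+J/n)}\prod_{i=1}^J\Big(1-\frac ti\Big).$$
Then $R(0)=1$ and $R(1)=\dots=R(J)=0$. For an integer $J<t\le n$, the numerator has modulus at most $1$, and the product has modulus at most $\binom nJ\le e^{O(\tau^4\log(1/\tau))n}$. The denominator is at least $\frac12(1+\tau^2)^\ell\ge\frac12e^{\tau^3n/2}$. Therefore
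$$|R(t)|\le e^{-\tau^3n/4}\qquad(t=1,\dots,n).$$

The symmetric function $f_j=R(L_j)f$ is thus within $e^{-\tau^3n/4}\|f\|_\infty$ of the constant $B_f(Q_j)$ in $L^2(Q_j^n)$. By (1) and (5), every $x$ of type $q$ satisfies
$$|f_j(x)-B_f(Q_j)|\le(n+1)^{d/2}\exp\Big(-\frac{\tau^3n}4+\frac{\Lambda n}2|\sqrt q-\sqrt{Q_j}|^2\Big)\|f\|_\infty.\tag{6}$$

We also need a uniform bound. As operators for the supremum norm, $\|L_j\|\le2n$ and $\|I-L_j/n\|\le1$. The operator substituted into $T_\ell$ therefore has norm at most $2$, and the Chebyshev recurrence bounds the result by $5^\ell$. Hence
$$\|f_j\|_\infty\le5^\ell\binom{2n+J}{J}\|f\|_\infty\le e^{2\tau n}\|f\|_\infty.\tag{7}$$

*Step 3: the weights.* Write the type of $x$ as $q_s=\sin^2(\vartheta_s/2)$. Let $\xi\in\mathbb R^X$ have independent centered Gaussian coordinates of variance $1/(4\Lambda n)$. Put $y_s=|\sin((\vartheta_s+\xi_s)/2)|$, and select the first index $j$ that minimizes $|y-\sqrt{Q_j}|$. Let $\pi_j(x)$ be the probability of selecting $j$.

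Since $|y-\sqrt q|\le|\xi|/2$, the selected index satisfies $|\sqrt q-\sqrt{Q_j}|\le|\xi|+\tau^2$. Using $\mathbb E\,e^{\Lambda n|\xi|^2}=2^{d/2}$ in (6), we obtain
$$\sum_j\pi_j(x)\,|f_j(x)-B_f(Q_j)|\le(2n+2)^{d/2}e^{(\Lambda\tau^4-\tau^3/4)n}\|f\|_\infty\le e^{-\tau^3n/5}\|f\|_\infty.\tag{8}$$

As a function of $\vartheta\in\mathbb R^X$, the weight $\pi_j$ is even and $2\pi$-periodic in each coordinate. It is a Gaussian smoothing of an indicator, so its Fourier coefficient at $\nu\in\mathbb Z^X$ has modulus at most $e^{-|\nu|^2/(8\Lambda n)}$.

Let $\hat\pi_j$ be the part of its Fourier series with $\|\nu\|_\infty\le\tau^{1/3}n$. Since $\cos\vartheta_s=1-2q_s$, this is a real polynomial in $q$ of degree at most $d\tau^{1/3}n$. Truncation is linear, so $\sum_j\hat\pi_j=1$ exactly. Also,
$$|\hat\pi_j-\pi_j|\le n^{O(1)}e^{-\tau^{2/3}n/(16\Lambda)}\le e^{-3\tau n}.\tag{9}$$

Define $\tilde f=\sum_j\hat\pi_jf_j$. By (7), (8) and (9), part (b) holds with $\gamma_0=\tau^3/6$.

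*Step 4: flatness.* Adding sender $i$ to the set of fixed coordinates proves two facts about a function $G$ that is $r$-flat at $P$.

- The function $E_{ij}G$ is $(r-1)$-flat with the same value. Hence $L_jG$ is $(r-1)$-flat with value $0$.
- If the value of $G$ is $0$, then $\mathbf 1[x_i=s]\,G$ is $(r-1)$-flat with value $0$. Hence so is $q_sG$.

By the first fact and $R(0)=1$, the function $f_j-c$ is $(r-J-\ell)$-flat with value $0$. Since
$$\tilde f-c=\sum_j\hat\pi_j\,(f_j-c),$$
the second fact shows that the total loss of flatness is at most $J+\ell+d\tau^{1/3}n\le\lambda n$. ∎

### 4.5 Theorem 1, sufficiency

*Proof of Theorem 1(a).* If $\Pi_\alpha$ has one block, use a constant mechanism. Otherwise, choose $\alpha<\beta'<\beta$ with $\beta$ below every value of $\kappa$ that exceeds $\alpha$. States in different blocks then lie in different components of $Z_\beta$. In particular, $V_\beta\not\equiv-\infty$. Take $\gamma_0$ and the points $Q_j$ from Lemma 5 with $\lambda=\beta'-\alpha$.

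Define a lottery-valued function $g$ as follows. On the component of $Z_\beta$ that contains $P_\omega$, let $g=o(\omega)$. This is consistent because $o$ is constant on blocks. On all other components, and at the points $Q_j\notin Z_\beta$, let $g=o(\omega_1)$ for a fixed state $\omega_1$.

For each action $a$, apply Lemma 4 to $g_a$ with $\delta=\gamma_0/6$, and then apply Lemma 5. The resulting symmetric function $\tilde f_a$ is $k$-flat at every $P_\omega$ with value $o(\omega)_a$, and
$$\Big|\tilde f_a(x)-\sum_j\pi_j(x)g_a(Q_j)\Big|\le e^{-\gamma_0n/2}.$$
Set
$$f_a=\tilde f_a+\frac1{|A|}\Big(1-\sum_{a'}\tilde f_{a'}\Big).$$
These functions sum to $1$. The added term is $k$-flat with value $0$ at every state, and its modulus is at most $e^{-\gamma_0n/2}$. Consequently,
$$f_a\ge\min_\omega o(\omega)_a-2e^{-\gamma_0n/2},$$
which is nonnegative for $\gamma<\gamma_0/2$ and large $n$. So $f$ is an anonymous $k$-immune mechanism with outcome $o$. ∎

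*Proof of Corollary 1.* Part (a), and the upper bound in part (b), follow directly from Theorem 1.

For the lower bound, take the receiver's best action on each block, and mix it with the uniform lottery, giving the latter weight $|A|e^{-\gamma n}$. Implement this outcome by an immune mechanism. Then replace each recommendation by the receiver's best reply to it. This preserves immunity, makes the outcome obedient, and does not lower her utility.

For part (c), an anonymous mechanism has at most $|A|(n+1)^d$ variables. Immunity is one linear equation for each state, action and type of $y\in X^k$. The coefficients are multinomial probabilities of polynomial bit length. Obedience, the outcome and the receiver's utility are also linear in the variables, so linear programming applies. ∎

## 5 Proof of Theorem 2

Write $w=(1-z,z)$ with $z\in\mathbb C$, so that $\varphi=\log(|z|+|1-z|)$. Let $z_j=\sin^2\theta_j$.

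**Lemma 6.** *States $i<j$ lie in different components of $Z_\alpha$ if and only if $V_\alpha(q)=0$ for some real $q\in(z_i,z_j)$.*

*Proof.* We have $V_\alpha\le0$ on $[0,1]$. If there is no such $q$, the real segment connects the two states.

Conversely, suppose that a path in $Z_\alpha$ connects them. Since $V_\alpha(\bar z)=V_\alpha(z)$, this path and its reversed conjugate form a closed curve in $Z_\alpha$. Every $q\in(z_i,z_j)$ lies on the curve or has odd winding number with respect to it. The maximum principle gives $V_\alpha(q)<0$. ∎

We now pass to the Riemann sphere by substituting $z=\zeta^2/(1+\zeta^2)$. The point $\sin^2\theta$ has the two preimages $\pm\tan\theta$, and
$$\varphi=\log(1+|\zeta|^2)-\log|1+\zeta^2|.$$
Give the sphere the rotation-invariant metric with $\operatorname{dist}(0,\zeta)=\arctan|\zeta|$. The measure $\sigma=\frac1{2\pi}\Delta\log(1+|\zeta|^2)$ is also rotation invariant, and a cap of radius $r$ has measure $2\sin^2r$. We use two consequences.

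**Constructing barriers.** For the cap $C$ of radius $r$ around $0$, put $t=\tan r$ and
$$G_C(\zeta)=\frac{\log(1+|\zeta|^2)-\log(1+t^2)}{2\sin^2r}-\log\frac{|\zeta|}t\qquad(|\zeta|<t),$$
with $G_C=0$ elsewhere. This function is nonnegative and is $C^1$ across the boundary of $C$. It satisfies
$$\tfrac1{2\pi}\Delta G_C=\frac{\mathbf 1_C\,\sigma}{\sigma(C)}-\delta_0.$$
Define $G_C$ for other caps by rotation.

For each $j$, choose open caps of equal radius around $\tan\theta_j$ and $-\tan\theta_j$. The sum $\sum_CG_C$ is even, so it is a function of $z$. If
$$\alpha\sum_C\frac{\mathbf 1_C}{\sigma(C)}\le1\qquad\text{everywhere},\tag{10}$$
then $\varphi-\alpha\sum_CG_C$ is an $\alpha$-barrier. Indeed, it has the required poles, and (10) makes it subharmonic away from the branch points $z=0,1$, which are removable. Hence $V_\alpha(q)=0$ at every $q\in(0,1)$ whose preimages lie outside the caps.

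**Bounding barriers.** Suppose that $V_\alpha(q)=0$. In any rotated coordinate $\zeta$ on the sphere, the function
$$S=\log(1+|\zeta|^2)+V_\alpha-\varphi$$
is subharmonic away from finitely many points. It is bounded above by $\log(1+|\zeta|^2)$, so these points are removable. It attains this bound at the preimages of $q$. Its Riesz measure $\frac1{2\pi}\Delta S$ has mass at least $\alpha$ at each preimage of a state.

*Proof of Theorem 2(a).* Let $q=\sin^2\theta$ be different from all $z_j$, and put $r_j=|\theta-\theta_j|$. By Lemma 6, it suffices to show that $V_\alpha(q)=0$ when $\alpha\le b(\theta)/45$, and that $V_\alpha(q)=0$ implies $\alpha\le7b(\theta)$.

For the first claim, use caps of radius $r_j/2$. Their centers are at distance $r_j$ from the set $\{\pm\tan\theta\}$, so the caps avoid this set. A point at distance $\rho>0$ from the set can lie in a cap of state $j$ only if $2\rho/3\le r_j\le2\rho$. By the definition of $b$, at most $4\rho^2/b(\theta)$ states satisfy this condition.

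Since $\sin x\ge0.9x$ on $[0,\pi/4]$, the two caps of such a state contribute at most
$$\frac{\alpha}{\sin^2(r_j/2)}\le\frac{\alpha}{0.09\rho^2}$$
to the left side of (10). The total is less than $45\alpha/b(\theta)$, so (10) holds.

For the second claim, center the coordinate at $\tan\theta$, so that $S(0)=0$. Fix $\ell$ and let $r=r_{(\ell)}(\theta)$. Jensen's formula gives
$$\alpha\ell\log\frac{T}{\tan r}\le\log(1+T^2)\qquad\text{for all }T>\tan r.$$
If $r\le1/2$, take $T=\sqrt e\tan r$ to obtain $\alpha\ell\le2e\tan^2r\le7r^2$.

If $r>1/2$, note that the total Riesz mass of $V_\alpha$ in the $z$-plane is at most $1$, because $V_\alpha\le\log|z|+O(1)$ at infinity. Thus $\alpha\ell\le\alpha m\le1\le7r^2$. Minimizing over $\ell$ proves the claim. ∎

*Proof of Theorem 2(b).* Write $s=\sin^2(\pi/4+r)$ and $s_i=\sin^2(\pi/4+r_i)$. Then $0<r<\pi/8$ and
$$2\sin^2r=1-2\sqrt{s(1-s)}.$$

For the lower bound, take $q=1/2$ and use caps of radius $r_i$ for the two states with accuracy $s_i$. Once all $r_i<\pi/8$, these caps form four families of $N$ caps each. The families lie in the four disjoint open caps whose diameters are the angle intervals $(0,\pi/4)$, $(\pi/4,\pi/2)$ and their negatives. They avoid the preimages of $q$, and (10) holds for
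$$\alpha=\Big(\sum_{i=1}^N\frac1{2\sin^2r_i}\Big)^{-1}.$$
This number tends to $2\sin^2r/N$.

For the upper bound, suppose that $V_\alpha(q)=0$ for some $q$ between a bad state and a good state. By symmetry, assume that $q\ge1/2$. Center the coordinate at $\tan(\pi/4+r)$. The good states then have preimages $\zeta_i$ with $|\zeta_i|\le\varepsilon^2$, where $\varepsilon>0$ tends to $0$. For small $\varepsilon$, the point $q$ has a preimage of modulus $t\le\tan r$. Put $T=t+\varepsilon<1$. The maximum principle on $|\zeta|\le T$ gives
$$S(\zeta)\le\log(1+T^2)+\alpha\sum_{i=1}^N\log\left|\frac{T(\zeta-\zeta_i)}{T^2-\bar\zeta_i\zeta}\right|.$$
At the preimage of $q$, the left side equals $\log(1+t^2)$, and each quotient has modulus at most $(t+\varepsilon^2)/T$. Therefore
$$\alpha N\,\frac{\varepsilon-\varepsilon^2}{T}\ \le\ \alpha N\log\frac T{t+\varepsilon^2}\ \le\ \log\frac{1+T^2}{1+t^2}\ \le\ \frac{2T\varepsilon}{1+T^2}.$$
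Since $T\le\tan r+\varepsilon$, we get $\alpha N\le2\sin^2r+o(1)$, uniformly in $q$. Lemma 6 completes the proof. ∎

## 6 Conclusion

With many conditionally i.i.d. senders and divided preferences, exact strong resilience has the same asymptotic effect as coarsening the state. At every noncritical coalition fraction, the mediator can use the block of $\Pi_\alpha$ that contains the state, and essentially nothing finer. The blocks depend on all the signal laws jointly.

Several cases are outside our results. We do not determine the behavior at the critical fractions, and we give no explicit bound on how large $n$ must be. For ordinary resilience with known preferences, or for strong resilience without divided preferences, our construction still applies, but more outcomes may be implementable. Finally, for three or more signal values we define $\kappa$ through an obstacle problem, and we do not know an efficient way to compute it.

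## References

[1] I. Abraham, D. Dolev, R. Gonen and J. Y. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.

[2] I. Abraham, D. Dolev and J. Y. Halpern. Lower bounds on implementing robust and resilient mediators. *TCC*, 2008.

[3] I. Arad, A. Kitaev, Z. Landau and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.

[4] I. Arieli, I. Geffner and M. Tennenholtz. Resilient information aggregation. *TARK*, 2023. arXiv:2307.05054.

[5] I. Arieli, I. Geffner and M. Tennenholtz. Mediated cheap talk design. *AAAI*, 2023. arXiv:2211.14670.

[6] D. Austen-Smith and J. Banks. Information aggregation, rationality, and the Condorcet jury theorem. *American Political Science Review* 90, 1996.

[7] E. Bombieri. Algebraic values of meromorphic maps. *Inventiones Mathematicae* 10, 1970.

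[8] X. Deng, B. Tao and Y. Wang. Aggregation of antagonistic contingent preferences: when is it possible? arXiv:2410.08127.

[9] D. Gerardi, R. McLean and A. Postlewaite. Aggregation of expert opinions. *Games and Economic Behavior* 65, 2009.

[10] Q. Han, G. Schoenebeck, B. Tao and L. Xia. Aggregating information and preferences with bounded-size deviations. arXiv:2505.10388.

[11] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, third edition. North-Holland, 1990.

[12] R. Jurca and B. Faltings. Mechanisms for making crowds truthful. *Journal of Artificial Intelligence Research* 34, 2009.

[13] J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.

[14] L. Levine and Y. Peres. Scaling limits for internal aggregation models with multiple sources. *Journal d'Analyse Mathématique* 111, 2010.

[15] J. Ross and D. Witt Nyström. Envelopes of positive metrics with prescribed singularities. *Annales de la Faculté des Sciences de Toulouse* 26, 2017.

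[16] T. Siegenthaler. Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Transactions on Information Theory* 30, 1984.
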